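# Losing Calibration through Moment Matching in Collaborating Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborating Networks estimate a conditional distribution with two networks. One fits the cumulative distribution function (CDF), and the other inverts it and proposes the thresholds at which it is fitted. To stabilize training, the first two moments of the fitted logits are constrained. We solve this constrained scheme for population losses minimized exactly over all $L$-Lipschitz conditional CDFs on a bounded interval. Without the constraint, the truth is the only fixed point. With it, there is a two-parameter family of fixed points, on which a nominal 90% interval can have any coverage from 0% to 100%. From a strictly increasing pre-trained CDF, training halts after one round. The worst-case ratio of final to initial error, in an $L^3$ average of Kolmogorov distances, is exactly $1.677\ldots$, the real root of $2\kappa^3=3\kappa^2+1$. For arbitrary continuous CDFs, we prove that no constrained update can be undone by the next one. We deduce that noise accumulates. If the rounds use i.i.d. symmetric, strictly increasing estimates from a finite set with no common fixed point, a symmetric, strictly increasing initial model converges in probability to a limit that ignores the data. Matching the same moments at the observed outcomes removes the spurious fixed points.

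## 1 Introduction

A prediction interval is useful only when its coverage is close to its nominal level. Zhou, Li, Wu and Carlson (2021) proposed Collaborating Networks (CN) to produce such intervals at all levels at once. A network $g$ learns the probability that the outcome lies below a threshold. A second network $f$ learns to invert $g$ and supplies the thresholds. Zhou et al. show that the true CDF and its inverse form a fixed point, and that $g$ is consistent under a fixed threshold distribution.

The method they run has a further ingredient. In their Section 4.2, the logits of $g$ at the generated thresholds are constrained to have the first two moments of a logistic variable. They credit this step with stabilizing learning and reducing overfitting, but their theorems do not cover it. Since the ideal pair satisfies the constraint, one might expect the guarantees to carry over.

In this paper we show that the guarantee of recovering the truth does not. *Every* continuous CDF satisfies the constraint once $f$ has inverted it. The constraint therefore ties each new model to its predecessor, whether or not the predecessor was right. We determine the consequences:

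- We construct a continuum of miscalibrated fixed points, and show that it contains every strictly increasing fixed point (Theorem 1).
- We find the sharp guarantee for joint training in terms of the pre-training error (Theorem 3).
- We show that updates are irreversible for every architecture with continuous CDFs (Theorem 4).
- In a symmetric setting, we show that arbitrarily small sampling noise carries the model from the truth to a data-independent limit (Theorem 5).

Except where stated, we work with Lipschitz CDFs on a bounded interval, exact constraints and exact minimization in each round. These results concern the optimization problem that Zhou et al. pose. We make no claim about a particular finite run of their implementation.

## 2 Related Work

Estimating a conditional CDF by binary regression on thresholds goes back at least to Foresi and Peracchi (1995), and was developed by Chernozhukov et al. (2013). Neural approaches to conditional CDFs include Chilinski and Silva (2020) and Ren et al. (2026). For the constrained CN scheme, the only earlier statement we know is the observation of Zhou et al. that the ideal pair satisfies the constraint.

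Training on a distribution induced by the current model is studied as performative prediction (Perdomo et al., 2020). Generative models that are refitted to their own output degenerate (Shumailov et al., 2024), while sufficient real or fresh data can stabilize them (Alemohammad et al., 2024; Bertrand et al., 2024). In our setting the labels never come from the model, and degeneration occurs however large the fresh batches are.

Zhou et al. approximate their constraint by batch normalization (Ioffe and Szegedy, 2015). Wu et al. (2023) show that minibatch statistics can distort the optimum of a batch-normalized network. The effects below persist with population statistics.

Two of our ideas have precedents. Continua of equilibria indexed by Lagrange multipliers are familiar in games with coupled constraints (Rosen, 1965; Facchinei and Kanzow, 2010). Our use of time reversal to exclude a stationary law is in the spirit of Deroin et al. (2013), who study symmetric random walks by homeomorphisms of the line. No result from these works is needed in the proofs.

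## 3 Preliminaries

### 3.1 Notation

Let $X$ be a covariate and $Y\in[0,1]$ an outcome with conditional CDF $F(z|x)$. We often omit $x$, and we identify functions that agree for almost every $x$. Let $\sigma(s)=1/(1+e^{-s})$, and let $v=\pi^2/3$ be the variance of the logistic law. The logit of a CDF $G$ is $h_G=\sigma^{-1}(G)$.

For a conditional CDF $W$, the symbol $\mathbb E_W$ denotes expectation over $X$ and a threshold $Z\sim W(\cdot|X)$, with all functions evaluated at $(Z|X)$. We measure errors by

$$d(G,F)=\Big(\mathbb E\,\sup_z|G(z|X)-F(z|X)|^3\Big)^{1/3}.$$

Without covariates, this is the Kolmogorov distance.

### 3.2 Approximation Functions

Fix any $L>1$. Let $\mathcal G$ be the class of measurable conditional CDFs with $G(0|x)=0$ and $G(1|x)=1$ that are $L$-Lipschitz in $z$. We assume that $F\in\mathcal G$, that $g$ ranges over $\mathcal G$, and that $f$ can represent the inverses. Every member of $\mathcal G$ lies in the *band*

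$$\underline G(z)=\max\{0,1-L(1-z)\}\ \le\ G(z)\ \le\ \overline G(z)=\min\{1,Lz\}.$$

We use two elementary facts. If $G=W$ holds $W$-almost everywhere, then $G(W^{-1}(q))=q$ for almost all $q$, so $G=W$ by monotonicity. If $W$ is strictly increasing, two members of $\mathcal G$ that agree $W$-almost everywhere are equal by continuity.

## 4 Joint Learning under Moment Constraints

We draw the level $q$ uniformly from $(0,1)$, as Zhou et al. do. Given $g=W$, the f-loss $\mathbb E(q-g(f(q,X),X))^2$ vanishes exactly when $f$ is almost everywhere the quantile function of $W$. The thresholds then have conditional law $W$. The next $g$ solves

$$\min_{G\in\mathcal G}\ R_W(G)=\mathbb E_W\big[-F\log G-(1-F)\log(1-G)\big]\tag{1}$$

$$\text{subject to}\qquad \mathbb E_W h_G=0,\qquad \mathbb E_W h_G^2=v.\tag{2}$$

We call one such update a *round*. A *fixed point* is a $W$ that solves its own problem (1)–(2). Since $W(Z|X)$ is uniform, $G=W$ is always feasible.

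Without (2), every minimizer equals $F$ almost everywhere under $W$. The truth is then the only fixed point, and one round reaches it from any strictly increasing $W$.

### 4.1 Theoretical Results

For $a\in\mathbb R$ and $b>0$, let $T_{a,b}$ be the inverse of the increasing bijection

$$q\longmapsto q+a+b\,\sigma^{-1}(q)$$

from $(0,1)$ to $\mathbb R$. For $b=0$, let $T_{a,0}(u)$ be $u-a$ truncated to $[0,1]$. Define

$$G_{a,b}=\min\big\{\overline G,\ \max\{\underline G,\ T_{a,b}\circ F\}\big\}.\tag{3}$$

Each $T_{a,b}$ is nondecreasing and 1-Lipschitz, so $G_{a,b}\in\mathcal G$. It also inherits any Lipschitz bound that $F$ has in $x$. The truth is $G_{0,0}$.

**Theorem 1.** *For every $a\in\mathbb R$ and $b\ge0$, the function $G_{a,b}$ is a fixed point, and is the unique solution of its own problem (1)–(2). Every strictly increasing fixed point has this form.*

The function $G_{a,b}$ minimizes the loss with the added penalty $ah+bh^2/2$. Ordinarily the constraints would determine the multipliers $a$ and $b$. At a fixed point the constraints hold automatically, so the multipliers are free. Appendix A proves Theorem 1 and the following description of a round.

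**Proposition 2.** *Let $W\in\mathcal G$ be strictly increasing.*

1. *If $\mathbb E_Wh_F=0$ and $\mathbb E_Wh_F^2\le v$, the infimum in (1)–(2) is $R_W(F)$, and every minimizing sequence converges to $F$ in $L^2(W)$.*
2. *Otherwise (1)–(2) has a unique solution, which is $G_{a,b}$ for some $a$ and some $b>0$.*

We write $U_F(W)$ for the result of the round. It is $F$ in the first case and the unique solution in the second.

### 4.2 Dependence on Initialization

By Theorem 1 and Proposition 2, all rounds after the first return $U_F(W)$. The final error is thus inherited from pre-training. Let $\kappa=1.677\ldots$ be the real root of $2\kappa^3=3\kappa^2+1$.

**Theorem 3.** *For every $F\in\mathcal G$ and every strictly increasing $W\in\mathcal G$,*

$$d\big(U_F(W),F\big)\le\kappa\,d(W,F).$$

*For each $L>1$, no smaller constant is valid, even with a binary covariate.*

The proof is in Appendix B. Accurate pre-training therefore keeps the population scheme accurate. However, joint training with unlimited data can enlarge the error by about two thirds, where the unconstrained scheme would remove it.

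### 4.3 Irreversibility and Loss of Stability

The next result needs neither a bounded range nor a Lipschitz bound.

**Theorem 4.** *For any continuous conditional CDFs $W$ and $G$ on $\mathbb R$,*

$$\mathbb E_Wh_G^2+\mathbb E_Gh_W^2\ \ge\ 2v+16\,\mathbb E_W(G-W)^2.$$

*In particular, if an update from $W$ to $G\ne W$ satisfies (2), the update from $G$ to $W$ does not.*

Once a noisy step has left the truth, the truth is infeasible in the following round. To see how this effect accumulates, let each round replace $F$ in (1) by an estimate computed from a fresh batch.

Let $\mathcal S$ consist of the strictly increasing $G\in\mathcal G$ with $G(1-z|x)=1-G(z|x)$. Let $C$ be the CDF of the uniform law on $[0,\frac1{2L}]\cup[1-\frac1{2L},1]$.

**Theorem 5.** *Let $\widehat F_1,\widehat F_2,\ldots$ be i.i.d., taking finitely many values $F^1,\ldots,F^k\in\mathcal S$, each with positive probability. Suppose that no member of $\mathcal S$ is a fixed point for all of $F^1,\ldots,F^k$. For any $G_0\in\mathcal S$, the iterates $G_t=U_{\widehat F_t}(G_{t-1})$ satisfy*

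$$d(G_t,C)\to0\quad\text{in probability as }t\to\infty.$$

The assumption on fixed points is necessary, because a run started at a common fixed point stays there. No lower bound on the size of the noise is required. Appendix C proves Theorems 4 and 5.

## 5 Results on Worked Examples

### 5.1 Calibration

Suppose that $Y\in[1/L,1-1/L]$, and let $f$ be the quantile function of $G_{a,b}$. If the upper edge of the band is active in (3) at a level $q\in(0,1)$, then $F=0$ there. If the lower edge is active, then $F=1$. Hence, for every $x$,

$$c(q):=\mathbb P\big(Y\le f(q,x)\mid X=x\big)=\min\big\{1,\max\{0,\ q+a+b\,\sigma^{-1}(q)\}\big\}.$$

The central 90% interval has coverage $c(0.95)-c(0.05)$. With $a=0$, increasing $b$ moves this continuously from $0.9$ to $1$. With $b=0$, increasing $a$ moves it from $0.9$ to $0$. Every coverage therefore occurs at a fixed point.

Zhou et al. note that the g-loss should level off at $1/2$. This value does not certify calibration. At the fixed points above, the f-loss is zero and the g-loss is

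$$\frac12-\int_0^1\big(c(q)-q\big)\,\sigma^{-1}(q)\,dq.$$

Take $a=1/2$. For $b=0$, the function $c(q)-q$ is nonincreasing and nonconstant, so the loss exceeds $1/2$. As $b\to\infty$, $c(q)$ tends to $1_{\{q>1/2\}}$ almost everywhere, and the loss falls below $1/2$. Some $b$ therefore gives loss exactly $1/2$. At that fixed point $c(1/2)=1$, so almost every outcome lies below the reported median.

### 5.2 Sharpness

For location–scale networks on $\mathbb R$, irreversibility takes a cumulative form. It holds for any data, loss and optimizer.

**Proposition 6.** *Let $G_t(z|x)=\sigma((z-\mu_t(x))/s_t(x))$, with $s_t>0$ and $\log s_t$ integrable. If each $G_{t+1}$ satisfies (2) for $W=G_t$, then*

$$\mathbb E\log s_T\ \ge\ \mathbb E\log s_0+\frac1{2v}\sum_{t<T}\mathbb E\,\frac{(\mu_{t+1}-\mu_t)^2}{s_{t+1}^2}.$$

*If the scales do not depend on $x$, then $s_T^2=s_0^2+v^{-1}\sum_{t<T}\mathbb E(\mu_{t+1}-\mu_t)^2$.*

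**Proof.** Write $Z=\mu_t+s_tV$, with $V$ logistic and independent of $X$. The new logit is $\alpha V+\beta$, where $\alpha=s_t/s_{t+1}$ and $\beta=(\mu_t-\mu_{t+1})/s_{t+1}$. The second constraint reads $v\,\mathbb E\alpha^2+\mathbb E\beta^2=v$. For constant scales, summing gives the identity. In general, use $\log\alpha\le(\alpha^2-1)/2$ and sum. ∎

In this model the geometric mean of the interval widths never falls below its pre-training value. This prevents an overall collapse, but it equally prevents overall sharpening when the intervals start too wide.

### 5.3 Training on Fresh Batches

Let $L\ge3$ and let $Y$ be uniform, with no covariate. In each round, draw $n\ge1$ new outcomes, of which $N$ fall in the middle third of $[0,1]$. Let $\widehat F_t$ be the histogram CDF that gives mass $(N+1)/(n+3)$ to the middle third and splits the rest equally between the outer thirds. Without (2), round $t$ returns $\widehat F_t$, whose error is $O_P(n^{-1/2})$.

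Two distinct values $F^i,F^j$ have no common fixed point $G\in\mathcal S$. If they did, Step 1 of Appendix C.2 would give $b,b'\ge0$ with

$$F^i=\sigma(h_G)+b\,h_G,\qquad F^j=\sigma(h_G)+b'h_G\qquad\text{on }(1/3,1/2).$$

The difference $F^i-F^j$ is affine and nonconstant there, so $h_G$ is too. Then $\sigma(h_G)=F^i-bh_G$ would also be affine, which is impossible.

Theorem 5 therefore applies for every $n$. Started at the truth, the constrained scheme converges in probability to $C$, whose error is $\frac12-\frac1{2L}$.

## 6 Discussion and Conclusion

Moment matching at generated thresholds replaces the unique fixed point of CN by a continuum. It preserves errors from pre-training, and in symmetric problems it turns sampling noise into unbounded drift along that continuum. Appendix D shows that matching other smooth statistics also creates spurious fixed points.

At the population level there is a simple repair, which is to impose (2) on $h_G(Y|X)$ at the observed outcomes. The feasible set then does not depend on $f$ and always contains $F$. The truth is again the only fixed point, and one round reaches it from any strictly increasing start.

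Several questions remain open. Our proofs of Theorems 1, 3 and 5 use the bounded outcome range, although $L$ may be arbitrarily large. Theorem 5 also uses symmetry and gives no rate. It would be useful to remove the symmetry assumption and to measure the drift under stochastic gradient training.

## Appendix A. Fixed Points and Single Rounds

Write $\psi(s)=as+bs^2/2$. At a given $(z,x)$, the penalized loss at logit $s$ is

$$\lambda(s)=\log(1+e^s)-Fs+\psi(s).$$

Its derivative $\sigma(s)-F+\psi'(s)$ is strictly increasing. So a real $s$ minimizes $\lambda$ subject to $\underline G\le\sigma(s)\le\overline G$ if and only if $\sigma(s)=G_{a,b}$. At any point where $G=G_{a,b}$ equals $\sigma(s)$, one of three cases holds:

$$\begin{aligned}
&\text{free:}&& F-G=\psi'(s),\\
&\text{upper:}&& G=\overline G\ \text{ and }\ \psi'(s)<F-G\le0,\\
&\text{lower:}&& G=\underline G\ \text{ and }\ \psi'(s)>F-G\ge0.
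\end{aligned}\tag{4}$$

**Lemma 7.** *If $G_{a,b}$ satisfies (2) for $W$, then it solves (1)–(2), and every solution agrees with it $W$-almost everywhere.*

**Proof.** Every feasible $G$ satisfies $\mathbb E_W\lambda(h_G)=R_W(G)+bv/2$. At almost every point, $G_{a,b}$ uniquely minimizes the integrand over the band. ∎

**Proof of Proposition 2.** Let $\mathcal H$ be the closed convex set of $h\in L^2(W)$ with $\sigma(h)$ in the band. Consider the relaxed problem of minimizing

$$R(h)=\mathbb E_W[\log(1+e^h)-Fh]$$

over $h\in\mathcal H$, subject to $\mathbb E_Wh=0$ and $\mathbb E_Wh^2\le v$. The feasible set contains $h_W$ and is weakly compact. Since $R$ is convex and continuous, there is a minimizer $h^*$.

The set

$$\big\{(r,m_1,m_2):\ R(h)\le r,\ \mathbb E_Wh=m_1,\ \tfrac12\mathbb E_Wh^2\le m_2\ \text{ for some }h\in\mathcal H\big\}$$

is convex and has $(R(h^*),0,v/2)$ on its boundary. A supporting hyperplane gives $(c,a,b)\ne0$, with $c,b\ge0$, such that

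$$cR(h)+\mathbb E_W\psi(h)\ \ge\ cR(h^*)+bv/2\qquad\text{for all }h\in\mathcal H.\tag{5}$$

Taking $h=h^*$ shows that $b(\mathbb E_Wh^{*2}-v)=0$ and that $h^*$ attains equality. Any $h$ attaining equality minimizes the integrand over the band almost everywhere. Otherwise, replacing it by a suitable rational constant on a set of positive measure would violate (5).

Suppose that $c=0$. Then $h_W$ attains equality, so $W$ is a constant $\theta\in[0,1]$ truncated to the band. Such a CDF is flat on an interval of length $1-1/L$, a contradiction. We may thus take $c=1$, and then $\sigma(h^*)=G_{a,b}$ almost everywhere.

If $b=0$ and $a\ne0$, then $G_{a,0}$ equals $0$ near $z=0$ or equals $1$ near $z=1$. This is impossible, because $W$ gives these sets positive mass and $h^*$ is finite. So either $a=b=0$ and $F$ meets the relaxed constraints, or $b>0$ and $G_{a,b}$ meets (2). With Lemma 7, this proves part 2.

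For part 1, let $\delta>0$ and $F'=G_{\delta,0}$. This CDF is uniformly within $\delta$ of $F$, and it violates the relaxed constraints because it vanishes near $0$. By the preceding argument, the relaxed problem with target $F'$ has a solution $G'\in\mathcal G$ that satisfies (2). On the relaxed feasible set, which contains $h_F$, changing the target changes $R$ by at most $\delta\sqrt v$. Hence

$$R_W(G')\le R_W(F)+2\delta\sqrt v.$$

Pinsker's inequality gives $R_W(G)-R_W(F)\ge2\,\mathbb E_W(G-F)^2$ for every $G$. Letting $\delta\to0$ proves part 1. ∎

**Proof of Theorem 1.** Apply Lemma 7 with $W=G_{a,b}$, which is feasible for itself. Uniqueness follows from the first fact in Section 3.2. Conversely, apply Proposition 2 to a strictly increasing fixed point $W$. In part 1, the constant sequence $W$ is minimizing, so $W=F$. In part 2, $W=G_{a,b}$. ∎

## Appendix B. Proof of Theorem 3

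For $G=G_{a,b}$ and fixed $x$, let $z(s)$ be the largest solution of $G(z)=\sigma(s)$. Under $W$, the conditional CDF of $h_G$ is $s\mapsto W(z(s))$. Define

$$J_x=\int_{\mathbb R}\big(W(z(s))-\sigma(s)\big)\,\psi'(s)\,ds.$$

When $h_G\in L^2(W)$, integration by parts gives

$$\mathbb EJ_X=bv/2-\mathbb E_W\psi(h_G).\tag{6}$$

### B.1 The Upper Bound

By Proposition 2, we may assume that $U_F(W)=G_{a,b}$ with $b>0$ and that (2) holds. Then $\mathbb EJ_X=0$. Fix $x$, and put $M=\sup_z|F-G|$ and $\varepsilon=\sup_z|F-W|$.

In the upper and lower cases of (4), the integrand of $J_x$ is nonnegative, because $W$ lies in the band. In the free case it is at least $|\psi'|(|\psi'|-\varepsilon)$.

Suppose that $F(z_0)-G(z_0)=M>0$. The opposite sign is treated by exchanging the two edges of the band. Since $b>0$, we have $G(z_0)=\sigma(s_0)$ for a real $s_0$, and (4) gives $\psi'(s_0)\ge M$. We split the integral into three ranges.

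*Range $0<\psi'(s)<M$.* Here $z(s)<z_0$, and the upper case is excluded by its sign. In the lower case, $\underline G$ would have slope $L$ on $[z(s),z_0]$. Since $F$ is $L$-Lipschitz, this would give

$$\psi'(s)>F(z(s))-\underline G(z(s))\ge F(z_0)-\underline G(z_0)\ge M,$$

a contradiction. The whole range is therefore free, and it contributes at least $b^{-1}\int_0^Mu(u-\varepsilon)\,du$.

*Range $\psi'(s)>M$.* No point is free, so the contribution is nonnegative.

*Range $\psi'(s)<0$.* The contribution is at least $-b^{-1}\int_0^\varepsilon u(\varepsilon-u)\,du$.

Together these give

$$6bJ_x\ \ge\ 2M^3-3\varepsilon M^2-\varepsilon^3.$$

This also holds if $M=0$, since then $J_x\ge0$. Taking expectations and applying Hölder's inequality,

$$2\,d(G,F)^3\le3\,d(W,F)\,d(G,F)^2+d(W,F)^3.$$

This is equivalent to $d(G,F)\le\kappa\,d(W,F)$.

### B.2 The Constant Is Sharp

Take $a=0$ and small $b>0$. Define $H>0$ by $\sigma(-H)=bH$, and put $M=bH$. As $b\to0$, we have $H\to\infty$ and $M\to0$. Let $\varepsilon=M/k$, where $k\in[3/2,2]$.

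Let $X$ be uniform on $\{+,-\}$, and use the coordinate $r=Lz\in[0,L]$. For $x=+$, let $F$ be $r-\varepsilon$ truncated to $[0,1]$. Let $W$ interpolate linearly through

$$(0,0),\quad(\tfrac12,\tfrac12),\quad(\tfrac12+4\varepsilon,\tfrac12+2\varepsilon),\quad(1+\varepsilon,1-\varepsilon),\quad(L,1).$$

For $x=-$, reflect both laws by $z\mapsto1-z$. For small $b$, both functions lie in $\mathcal G$, $W$ is strictly increasing, and $d(W,F)=\varepsilon$.

Let $G=G_{0,b}$. At $r=1+\varepsilon$ we have $F=1$ and $G=\sigma(H)=1-M$, so $d(G,F)\ge M$. Also $|h_G|\le\max\{H,|h_W|\}$, so $h_G\in L^2(W)$. By reflection, $\mathbb E_Wh_G=0$ and $J_+=J_-$. We compute $J_+$ on three ranges.

- For $s<-\varepsilon/b$, the upper case holds and $W(z(s))=\sigma(s)$. The integrand vanishes.
- For $-\varepsilon/b<s<H$, the free case holds at $r=\sigma(s)+bs+\varepsilon$. The integrand is $(bs-\varepsilon\operatorname{sign}s)\,bs$, except on a set where $|s|=O(\varepsilon)$. That set changes the integral by $O(b\varepsilon^3)$.
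- For $s>H$, the lower case holds and $0\le W(z(s))-\sigma(s)\le e^{-s}$. The contribution is at most $b(H+1)e^{-H}=O(M^2)$.

Uniformly in $k$, it follows that

$$J_+=M^2\left(H\,\frac{2k^3-3k^2-1}{6k^3}+O(1)\right).$$

Since $J_+$ is continuous in $k$, it vanishes at some $k_b$ with $k_b\to\kappa$. For this choice, (6) gives $\mathbb E_Wh_G^2=v$, and Lemma 7 gives $U_F(W)=G$. The ratio of errors is at least $k_b$. ∎

## Appendix C. Irreversibility and Drift

Let $\phi(q)=\sigma^{-1}(q)^2$. Then $\int_0^1\phi=v$, and

$$\phi''(q)=\frac{2+2(2q-1)\sigma^{-1}(q)}{q^2(1-q)^2}\ge32.$$

### C.1 Proof of Theorem 4

Fix $x$. We may assume that both conditional second moments are finite. Put $\gamma=G\circ W^{-1}$ and $\tilde\gamma=W\circ G^{-1}$, using left-continuous quantile functions. On $(0,1)^2$ define

$$\omega(p,q)=1_{\{q\le\gamma(p)\}}-1_{\{q\le p\}}.$$

The condition $q\le\gamma(p)$ means $G^{-1}(q)\le W^{-1}(p)$, and $p\le\tilde\gamma(q)$ means the reverse inequality. Both quantile functions are strictly increasing, so ties form a null set. Hence $1_{\{p\le\tilde\gamma(q)\}}-1_{\{p\le q\}}=-\omega$ almost everywhere, and

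$$\int\phi(G)\,dW-v=\iint\omega\,\phi'(q)\,dp\,dq,\qquad\int\phi(W)\,dG-v=-\iint\omega\,\phi'(p)\,dp\,dq.$$

Both integrals converge absolutely, since the variation of $\phi$ between two points is at most the sum of its values there. Where $\omega$ is nonzero, it has the sign of $q-p$. The sum of the two expressions is therefore at least

$$32\iint|\omega|\,|q-p|\,dp\,dq=16\int_0^1(\gamma(p)-p)^2\,dp=16\int(G-W)^2\,dW.$$

Averaging over $x$ completes the proof. ∎

### C.2 Proof of Theorem 5

**Step 1: reduction to one parameter.** Let $G^i_b\in\mathcal S$ be the function $G_{0,b}$ built from $F^i$. For $z\le1/2$ it equals $\min\{Lz,T_{0,b}(F^i)\}$, and on $(\frac1{2L},\frac12)$ it equals $T_{0,b}(F^i)$.

For $u<1/2$, the value $T_{0,b}(u)$ increases continuously and strictly from $u$ to $1/2$ as $b$ runs from $0$ to $\infty$. Since $|\sigma^{-1}(q)|\ge4|q-\frac12|$,

$$|G^i_b-C|\le\frac1{2+8b}.\tag{7}$$

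For $W\in\mathcal S$, the second moment of the logit of $G^j_{b'}$ is

$$\Phi_j(W,b')=2\,\mathbb E\int_0^{1/2}\phi\big(G^j_{b'}(W^{-1}(q))\big)\,dq.$$

For $b'>0$, the argument of $\phi$ is at least $\min\{q,T_{0,b'}(0)\}$. By dominated convergence, $\Phi_j$ is finite and continuous on $b'>0$. It is strictly decreasing in $b'$, and right-continuous at $0$ by monotone convergence, with the value $\infty$ allowed there. Its limit as $b'\to\infty$ is below $v$, because $LW^{-1}(q)\ge q$ with strict inequality near $q=1/2$.

The mean constraint holds by symmetry. Lemma 7 and Proposition 2 now show that $U_{F^j}(W)=G^j_{b'}$, where $b'$ is the least nonnegative number with $\Phi_j(W,b')\le v$. Define

$$m_{ij}(b)=\min\{b'\ge0:\ \Phi_j(G^i_b,b')\le v\}.$$

The quantiles of $G^i_b$ below the median are continuous and nonincreasing in $b$. So for $b'>0$, the function $\Phi_j(G^i_b,b')$ is continuous and nondecreasing in $b$. Together with strict monotonicity in $b'$, this makes $m_{ij}$ continuous and nondecreasing.

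Write $\widehat F_t=F^{I_t}$ and $\pi_i=\mathbb P(I_t=i)$. For $t\ge1$ we have $G_t=G^{I_t}_{B_t}$, where

$$B_{t+1}=m_{I_tI_{t+1}}(B_t).$$

By (7), it suffices to prove that $B_t\to\infty$ in probability.

**Step 2: reversal.** We claim that

$$m_{ij}(b)\le b'\ \text{ and }\ m_{ji}(b')\le b\quad\Longrightarrow\quad G^i_b=G^j_{b'},\ \ m_{ij}(b)=b',\ \ m_{ji}(b')=b.\tag{8}$$

The hypotheses say that both second moments in Theorem 4 are at most $v$. The two CDFs are therefore equal, and both moments equal $v$. Strict monotonicity gives the last two equalities.

In particular, $m_{ij}(b)\le b'$ implies $b\le m_{ji}(b')$. Hence $m_{ij}(b)\to\infty$ as $b\to\infty$.

**Step 3: a limiting law.** By monotonicity we may assume that $B_1=0$. The laws $\nu^i_t$ of $B_t$ given $I_t=i$ satisfy

$$\nu^j_{t+1}=\sum_i\pi_i\,(m_{ij})_*\nu^i_t.$$

By induction they increase stochastically in $t$, so they converge weakly on $[0,\infty]$. Each $m_{ij}$ extends continuously with $m_{ij}(\infty)=\infty$ and maps finite values to finite values. The restrictions $\nu^i$ of the limits to $[0,\infty)$ therefore satisfy

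$$\nu^j=\sum_i\pi_i\,(m_{ij})_*\nu^i.\tag{9}$$

They have a common total mass, and the theorem follows if that mass is zero. Suppose it is positive, and normalize it to one.

**Step 4: two independent copies.** Draw $(I,B)$ and $(I',B')$ independently, choosing each index $i$ from $\pi$ and then its value from $\nu^i$. By (9), the variables $m_{II'}(B)$ and $B'$ are i.i.d. given $I'$. If $\tau$ is the probability that they are equal, then

$$\mathbb P\big(m_{II'}(B)<B'\big)=\frac{1-\tau}2,\qquad\mathbb P\big(m_{I'I}(B')\le B\big)=\frac{1+\tau}2,$$

where the second formula follows by exchanging the copies. By (8), these two events are disjoint. Their probabilities sum to one, so

$$E=\big\{m_{II'}(B)\ge B',\ \ m_{I'I}(B')>B\big\}$$

has probability zero.

Now fix $i$ and a point $b_0$ in the support of $\nu^i$. Choose $j$ such that $G^i_{b_0}$ is not a fixed point for $F^j$. By Theorem 1 it differs from every $G^j_{b'}$, so (8) gives $m_{ji}(m_{ij}(b_0))>b_0$. By continuity, $b_0$ has a neighborhood $N$ such that

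$$m_{ji}(m_{ij}(\tilde b))>b\qquad\text{for all }b,\tilde b\in N.$$

Thus $E$ occurs whenever $I=i$, $I'=j$, $B=b$ and $B'=m_{ij}(\tilde b)$, with $b,\tilde b\in N$ and $b\ge\tilde b$. Since $\nu^j\ge\pi_i(m_{ij})_*\nu^i$ by (9),

$$\mathbb P(E)\ge\tfrac12\,\pi_i^2\pi_j\,\nu^i(N)^2>0.$$

This contradiction completes the proof. ∎

## Appendix D. Extending to Other Constraints

**Proposition 8.** *Let $\varphi_1,\ldots,\varphi_r\in C^2[0,1]$ have linearly independent derivatives. Replace (2) by $\mathbb E_W\varphi_k(G)=\int_0^1\varphi_k$ for $k=1,\ldots,r$. If $F$ is $L'$-Lipschitz in $z$ for some $L'<L$, then $F$ lies in an $r$-parameter family of distinct fixed points.*

**Proof.** For $\eta\in\mathbb R^r$ near $0$, the map

$$S_\eta(q)=q+q(1-q)\sum_k\eta_k\varphi_k'(q)$$

is an increasing bijection of $[0,1]$ with derivative at least $L'/L$. Hence $G_\eta=S_\eta^{-1}\circ F$ lies in $\mathcal G$.

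The cross-entropy at prediction $g$, plus $\sum_k\eta_k\varphi_k(g)$, has derivative $(S_\eta(g)-F)/(g(1-g))$. Its unique pointwise minimizer is therefore $G_\eta$. The added term has constant expectation on the feasible set, and $G_\eta$ is feasible for itself, so $G_\eta$ is a fixed point.

Finally, $F$ takes every value in $[0,1]$ and the $\varphi_k'$ are independent, so distinct $\eta$ give distinct fixed points. ∎
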